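# A short consistency proof for dimensionality estimation without distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleindessner and von Luxburg (2015) introduced two estimators that recover the dimension of a sample from its directed, unweighted $k$-nearest neighbor graph, and showed that both are consistent. We give a short, self-contained proof of their theorem. After rescaling around one sample point, both estimators can be bounded using the numbers of points in finitely many fixed sets, so that Chebyshev's inequality is the only tail bound needed. The same argument yields a stronger statement: the density may be arbitrary, and it suffices that $k\to\infty$ and $k/n\to0$.

## 1 INTRODUCTION

Suppose that $n$ points are drawn from a density on $\mathbb R^d$ and that we are told only the identities of the $k$ nearest neighbors of each point. Kleindessner and von Luxburg (2015) proposed two ways of estimating $d$ from this information. The estimator $E_{\rm DP}$ counts the vertices that can be reached in two steps, and $E_{\rm CAP}$ counts the neighbors shared by adjacent vertices. Their main theorem says that both converge to $d$ in probability, provided that the density and its support are regular, $k\in o(n)$ and $\log n\in o(k)$. The survey of Binnie et al. (2025) records the theorem in this form, and the original argument is the only one known to us.

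That argument first establishes concentration of the neighbor radii at all sample points away from the boundary, and denseness of the sample in the whole domain. It also bounds the local variation of the radii and proves a separate geometric lemma for each estimator. A further round of concentration then turns volumes into counts.

Why should less be enough? The estimate at a vertex depends only on a small neighborhood of that vertex. If we magnify this neighborhood to unit size, a fixed accuracy requires only a fixed number of test sets, however large $n$ is. Our proof consists of a law of large numbers for one fixed set and a single geometric lemma that serves both estimators.

The ingredients have precedents. The estimators, the geometric picture behind them, and the use of slightly smaller and larger balls in their analysis are due to Kleindessner and von Luxburg. Rescaling around a Lebesgue point of the density is a standard method in geometric probability (Penrose and Yukich, 2003). Comparing a neighbor radius with deterministic radii when $k\to\infty$ and $k/n\to0$ comes from density estimation (Loftsgaarden and Quesenberry, 1965; Moore and Yackel, 1977). The reduction to finitely many sets is the bracketing idea familiar from the Glivenko–Cantelli theorem. Closest in method is the work of Atamanchuk et al. (2023). They condition on one sample point and use Lebesgue's differentiation theorem and Chebyshev's inequality to prove consistency of a dimension estimator for every density. Their estimator counts triangles in a graph with a deterministic connection radius. Here we have to handle random radii, as well as a union and a minimum over a growing number of neighbors. This is the purpose of Lemma 2.

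## 2 THE ESTIMATORS

**Setup and notation.** Let $x_1,\dots,x_n$ be independent with density $f$ on $\mathbb R^d$, and let $1\le k<n$. The graph $G$ has vertex set $V=\{1,\dots,n\}$, with an edge $i\to j$ whenever $x_j$ is one of the $k$ nearest neighbors of $x_i$. As in the original theorem, the data are flat and free of noise. An isometric embedding into a larger space would leave $G$ unchanged. Since spheres are null sets, almost surely the points are distinct and there are no ties, even when $x_1$ is held fixed.

We write $B_{\rm SP}(i,r)$ for the set of vertices reachable from $i$ along at most $r$ directed edges. Thus $B_{\rm SP}(i,1)$ contains $i$ and has $k+1$ elements. Closed Euclidean balls are written $B(z,t)$. Let $\eta_d$ be the volume of $B(0,1)$, and let $\mu$ be Lebesgue measure divided by $\eta_d$, so that $\mu(B(z,t))=t^d$.

### 2.1 The Doubling Estimator

For $i\in V$ and nonempty $A\subseteq V$, set

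$$L_{\rm DP}(i)=\frac{k+1}{|B_{\rm SP}(i,2)|},\qquad E_{\rm DP}(A)=-\log_2\Big(\frac1{|A|}\sum_{i\in A}L_{\rm DP}(i)\Big).$$

The intended limit of $L_{\rm DP}(i)$ is $1/\mu(B(0,2))=2^{-d}$.

### 2.2 The Cap Estimator

For $\|z\|\le 2t$, the set $B(0,t)\cap B(z,t)$ consists of two congruent caps. Integrating over slices perpendicular to their axis gives

$$\mu\big(B(0,t)\cap B(z,t)\big)=t^d\,g_d\Big(\frac{\|z\|}{t}\Big),\qquad g_d(s)=\frac{\int_{s/2}^1(1-u^2)^{(d-1)/2}\,du}{\int_0^1(1-u^2)^{(d-1)/2}\,du}.\tag{1}$$

The function $g_d$ is continuous and decreasing on $[0,2]$. For real $d>0$ put $S(d)=g_d(1)$. The substitution $v=1-u^2$ identifies this with the regularized incomplete beta function $I_{3/4}(\frac{d+1}2,\frac12)$ of the original definition. Set

$$L_{\rm CAP}(i)=\min_{j:\,i\to j}\frac{|B_{\rm SP}(i,1)\cap B_{\rm SP}(j,1)|}{k+1},\qquad E_{\rm CAP}(A)=S^{-1}\Big(\frac1{|A|}\sum_{i\in A}L_{\rm CAP}(i)\Big).$$

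To see that $S$ can be inverted, put $w(u)=\frac43(1-u^2)$ and write

$$\frac1{S(d)}-1=\frac{\int_0^{1/2}w(u)^{(d-1)/2}\,du}{\int_{1/2}^1w(u)^{(d-1)/2}\,du}.$$

We have $w>1$ on $(0,\frac12)$ and $w<1$ on $(\frac12,1)$, so the continuous function $S$ is strictly decreasing. Hence $S^{-1}$ is defined and continuous on an open interval containing $S(d)$. Outside the range of $S$, any convention for $S^{-1}$ will do.

## 3 CONSISTENCY

We prove the theorem in the following form.

**Main Theorem (Consistency for every density)** *Let $f$ be any probability density on $\mathbb R^d$, and let $k=k(n)$ satisfy $k\to\infty$ and $k/n\to0$. Let $A=A(n)$ be a nonempty subset of $V$, either deterministic or chosen independently of the sample. Then $E_{\rm DP}(A)\to d$ and $E_{\rm CAP}(A)\to d$ in probability as $n\to\infty$.*

The theorem of Kleindessner and von Luxburg follows by taking $A=\{i\}$ with $i$ uniform on $V$, because their condition $\log n\in o(k)$ implies $k\to\infty$.

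Call $x\in\mathbb R^d$ *regular* if $0<f(x)<\infty$ and

$$r^{-d}\int_{B(x,r)}|f(y)-f(x)|\,dy\to0\qquad\text{as } r\to0.\tag{2}$$

The point $x_1$ is almost surely regular. Under the original assumptions this is immediate, since $f$ is then positive and continuous on a domain whose boundary is a null set. For general $f$ it follows from Lebesgue's differentiation theorem, which states that every integrable function satisfies (2) at almost every $x$ (see Wheeden and Zygmund, 1977).

Until the last step of the proof, we fix a regular point $x$ and **condition on $x_1=x$**. The points $x_2,\dots,x_n$ remain independent with density $f$. Define a scale $r_n$, rescaled points $y_j$ and a measure $\mu_n$ by

$$(n-1)f(x)\,\eta_d\,r_n^d=k+1,\qquad y_j=\frac{x_j-x}{r_n},\qquad \mu_n(C)=\frac{|\{j\in V:y_j\in C\}|}{k+1}.$$

Then $r_n\to0$ and $y_1=0$, and the rescaled points have the same graph $G$. Let $N_j$ be the closed ball around $y_j$ whose radius is the distance to its $k$-th nearest neighbor, so that $B_{\rm SP}(j,1)=\{l:y_l\in N_j\}$. With $J=B_{\rm SP}(1,1)$, the definitions become

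$$\mu_n(N_j)=1,\qquad \frac1{L_{\rm DP}(1)}=\mu_n\Big(\bigcup_{j\in J}N_j\Big),\qquad L_{\rm CAP}(1)=\min_{j\in J}\mu_n(N_1\cap N_j).\tag{3}$$

Including $j=1$ does not change the minimum, since this term has the largest possible value.

**Proposition 1 (Counts in a fixed set converge)** *For every bounded Borel set $C\subseteq\mathbb R^d$ we have $\mu_n(C)\to\mu(C)$ in probability.*

**Proof:** The number of $j\ge2$ with $y_j\in C$ is binomial with $n-1$ trials and success probability

$$p_n=\int_{x+r_nC}f(y)\,dy=f(x)\,\eta_d\,r_n^d\,\big(\mu(C)+o(1)\big),$$

where we used (2) and the boundedness of $C$. Thus $(n-1)p_n/(k+1)\to\mu(C)$. The point $y_1$ adds a deterministic amount of at most $1/(k+1)$ to $\mu_n(C)$. So the mean of $\mu_n(C)$ tends to $\mu(C)$, and its variance is at most $(n-1)p_n/(k+1)^2\to0$. Chebyshev's inequality gives the claim. □

The sets in (3) are random, so we compare them with fixed ones. Let $0<\varepsilon<1/10$. Choose a finite set $Z\subseteq B(0,1)$, containing $0$, such that every point of $B(0,1)$ is within distance $\varepsilon$ of $Z$. This set does not depend on $n$. Put $B_z^\pm=B(z,1\pm5\varepsilon)$, and say that a vertex $j$ *matches* $z\in Z$ if

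$$B_z^-\subseteq N_j\subseteq B_z^+.$$

**Lemma 2 (Neighbor balls match fixed balls)** *With probability tending to one, vertex $1$ matches $0$, every $j\in J$ matches some $z\in Z$, and every $z\in Z$ is matched by some $j\in J$.*

**Proof:** Consider, for all $z\in Z$, the inequalities

$$\mu_n\big(B(z,1-\varepsilon)\big)<1<\mu_n\big(B(z,1+\varepsilon)\big),\tag{4}$$

$$\mu_n\big(B(z,2\varepsilon)\cap B(0,1-\varepsilon)\big)>0.\tag{5}$$

These finitely many strict inequalities are true with $\mu$ in place of $\mu_n$. By Proposition 1, they hold simultaneously with probability tending to one. Assume that they do.

We claim that $j$ matches $z$ whenever $\|y_j-z\|\le2\varepsilon$. Since $\mu_n(N_j)=1$, (4) shows that $N_j$ is not contained in $B(z,1-\varepsilon)$ and does not contain $B(z,1+\varepsilon)$. By the triangle inequality, its radius therefore lies between $1-3\varepsilon$ and $1+3\varepsilon$. A second use of the triangle inequality gives $B_z^-\subseteq N_j\subseteq B_z^+$, as claimed. In particular, vertex $1$ matches $0$.

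The ball $N_1$ is centered at $0$, so (4) with $z=0$ gives

$$B(0,1-\varepsilon)\subseteq N_1\subseteq B(0,1+\varepsilon).$$

By the right inclusion, every $y_j$ with $j\in J$ is within $2\varepsilon$ of some $z\in Z$. By the left inclusion and (5), every $z\in Z$ is within $2\varepsilon$ of some $y_j$ with $j\in J$. The claim now gives both remaining assertions. □

**Proof of the Main Theorem:** On the event of Lemma 2, the identities (3) yield

$$\mu_n\Big(\bigcup_{z\in Z}B_z^-\Big)\ \le\ \frac1{L_{\rm DP}(1)}\ \le\ \mu_n\Big(\bigcup_{z\in Z}B_z^+\Big),\tag{6}$$

$$\min_{z\in Z}\mu_n(B_0^-\cap B_z^-)\ \le\ L_{\rm CAP}(1)\ \le\ \min_{z\in Z}\mu_n(B_0^+\cap B_z^+).\tag{7}$$

The upper bound in (6) and the lower bound in (7) hold because every $j\in J$ has a match. The other two hold because every $z\in Z$ has one.

These bounds involve only finitely many fixed sets. By Proposition 1, each converges in probability to the same expression with $\mu$ in place of $\mu_n$. We evaluate the limits.

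- Both unions in (6) lie in $B(0,2+5\varepsilon)$. Both contain $B(0,2-6\varepsilon)$, because a point of this ball is within $1-6\varepsilon$ of $B(0,1)$ and hence within $1-5\varepsilon$ of $Z$. So both limits lie between $(2-6\varepsilon)^d$ and $(2+5\varepsilon)^d$.
- By (1), the limits in (7) are $t^dg_d(m/t)$, where $t=1\pm5\varepsilon$ and $m=\max_{z\in Z}\|z\|\in[1-\varepsilon,1]$.

Given $\delta>0$, we can thus fix $\varepsilon$ so that the first two limits are within $\delta$ of $2^d$ and the last two are within $\delta$ of $g_d(1)=S(d)$. With probability tending to one, $1/L_{\rm DP}(1)$ and $L_{\rm CAP}(1)$ are then within $2\delta$ of these respective values. This proves that, conditionally on $x_1=x$,

$$L_{\rm DP}(1)\to2^{-d}\qquad\text{and}\qquad L_{\rm CAP}(1)\to S(d)\qquad\text{in probability.}$$

It remains to remove the conditioning. Let $L$ be either statistic and $\ell$ its limit. Both lie in $[0,1]$, so $\mathbb E\big[\,|L(1)-\ell|\bigm| x_1=x\big]\to0$ for every regular $x$. Since $x_1$ is almost surely regular, dominated convergence gives $\mathbb E|L(1)-\ell|\to0$. The variables $L(i)$ are identically distributed and $A$ is independent of the sample, so

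$$\mathbb E\,\Big|\frac1{|A|}\sum_{i\in A}L(i)-\ell\,\Big|\le\mathbb E|L(1)-\ell|\to0.$$

The theorem follows from the continuity of $-\log_2$ at $2^{-d}$ and of $S^{-1}$ at $S(d)$. □

## 4 DISCUSSION

The proof is short because $\varepsilon$ and $Z$ stay fixed while $n$ grows. The finitely many inequalities (4) replace both the uniform concentration of the neighbor radii and the estimate of their local variation. The inequalities (5) replace the dense sampling lemma. Since the comparison balls are deterministic, Proposition 1 also performs the final counting step. Since the balls we intersect have equal radii, there is no need to compute cap heights for unequal balls.

Several hypotheses disappear along with these steps. There is no union bound over a growing family of events, and hence no condition involving $\log n$. We never leave a shrinking neighborhood of one regular point, so we need no Lipschitz condition, no bounds on the density and no assumptions on its support. Some growth of $k$ is necessary for consistency at a single vertex: for fixed $k$, the statistic $L_{\rm CAP}(i)$ is a multiple of $1/(k+1)$ and cannot converge to the irrational number $S(2)=\frac23-\frac{\sqrt3}{2\pi}$.

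Like the original theorem, the result concerns flat data without noise. It asserts neither a rate of convergence nor accuracy at all vertices simultaneously.
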